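# When Can a Single Appraiser Be Made to Work? An Exact Condition for Every Known Concave Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal wants to learn the value $v$ of her object from one agent. He can compute $v$ at a monetary cost $c$, and his report cannot be checked. Segal-Halevi, Alkoby, Sharbaf and Sarne showed that, for a risk-neutral agent, a random-price mechanism succeeds exactly when $c<E[\max(0,v-E[v])]$. They conjectured that no mechanism does better, and left risk aversion open.

We give a necessary and sufficient condition covering all interactive mechanisms and every strictly increasing concave utility known to the principal. We assume that $v$ is bounded, lotteries are binding, and the principal's payments are not capped. For linear utility, the condition confirms the conjectured threshold. For power or logarithmic utility, with a protected part of the agent's wealth that exceeds $c$, the exact threshold lies above $v^{\max}-E[v]$. This is more than four times the risk-neutral threshold for a uniform prior, and the ratio is unbounded over priors. For these utilities we also find the order, as the agent's wealth grows, of the loss needed to pass the risk-neutral threshold.

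**Keywords:** information elicitation; principal-agent; risk aversion; lotteries

## 1 Introduction

Suppose you inherit a painting, and only one dealer is able to appraise it. A proper examination costs him money, and you cannot distinguish its result from a guess. A fee gives him no reason to examine the painting. A chance to buy it does.

Segal-Halevi, Alkoby, Sharbaf and Sarne [13] built a mechanism on this observation. The agent bids, and buys the object if his bid is at least a random price. Their main theorem says that some price distribution makes a risk-neutral agent compute and report $v$ if and only if his cost is below

$$c_0:=E[(v-E[v])^+],\qquad\text{where } z^+=\max(0,z).$$

That theorem concerns one family of mechanisms and one utility function. We remove both restrictions and ask:

> *For which costs does any mechanism at all make an agent with a given concave utility compute an unverifiable value and report it?*

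Our main theorem answers this with one inequality, for a known utility and a cost paid in money (Section 3). For a risk-neutral agent it gives $c_0$, as conjectured in [13]. For an agent with power utility, whose protected wealth exceeds the cost, it gives $v^{\max}-m$. Here $m<E[v]$ is a certainty equivalent of the object. Thus the relevant quantity changes from the *average* upside of the value to its *largest* upside, however small the positive coefficient of risk aversion is.

The reason is that the agent's marginal utility of money depends on his wealth. A lottery can hand him the object when he is poor and cares greatly about its worth, and compensate him with cash otherwise. He enters this lottery voluntarily, but he may lose most of his wealth in it.

Compensation is costly. Consider a cost strictly between the two thresholds, and an agent with relative risk aversion $\gamma$ and wealth $W\to\infty$. The principal's least loss has order $W^{1-\gamma}$, $\ln W$ or $1$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$ (Section 4).

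For power utilities we also treat sequential effort and unknown priors, the other two directions listed in [13]. Under a uniform margin condition, a single mechanism handles both (Section 5). We then show that, among differentiable utilities and with no budget limit, random prices always suffice exactly for linear and exponential utility (Section 6). Section 7 reviews related work, and Section 8 discusses what remains open.

## 2 The Model

The object's value $v$ has a commonly known prior. Its support has least point $v^{\min}\ge0$ and greatest point $v^{\max}>v^{\min}$. The agent can privately learn $v$ by spending $c\ge 0$.

An *outcome* is a pair $o=(x,p)$. Here $x\in\{0,1\}$ says whether the agent receives the object, and $p\le B$ is his payment. The budget $B\ge v^{\max}$ may be infinite. A negative $p$ is a payment to the agent.

The agent's utility is $u(xv-p-c)$ if he computes and $u(xv-p)$ otherwise, and he maximizes its expectation. The function $u$ is concave and strictly increasing, with $u(0)=0$. It is finite on an open interval containing all real $z\ge -B-c$. The principal knows $u$, $B$ and $c$. We write

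$$\beta:=1/\sup u,\qquad\text{with }\beta=0\text{ if }u\text{ is unbounded above}.$$

Note that $1-\beta u(z)>0$ for every $z$.

A *mechanism* is any protocol, possibly randomized and with many rounds, that ends with a report and an outcome. The principal commits to it, and her moves depend only on the messages and her own coins. The agent may compute at any time. We assume that his strategies have finite expected utilities.

The agent may refuse to take part, even after computing. Refusal gives the outcome $(0,0)$ and is recorded as the report $v^{\min}$. If he takes part, the outcome is binding. A mechanism is *truthful* if an optimal strategy exists and every optimal strategy computes and reports $v$ with probability one.

An outcome's utilities for an agent who has computed the value $w$, and for one who has not computed, are respectively

$$I_w(x,p):=u(xw-p-c),\qquad H(x,p):=E[u(xv-p)].$$

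Both extend to lotteries over outcomes by averaging.

**Power utilities.** Fix $\gamma>0$. Let $\psi(y)=y^{1-\gamma}/(1-\gamma)$, or $\psi(y)=\ln y$ if $\gamma=1$. A *power-utility agent* has wealth $W$, of which an amount $a>c$ is protected from the principal:

$$u(z)=W^\gamma\big(\psi(W+z)-\psi(W)\big),\qquad B=W-a.$$

Define $m$ by $\psi(a+m)=E[\psi(a+v)]$. Strict concavity gives $m<E[v]$. We use two properties of these utilities.

**(P1)** For each fixed $k\ge0$, the ratio $\dfrac{u(T)-u(T-k)}{1-\beta u(T)}$ tends to $0$ as $T\to\infty$.

Indeed, $u'(T)=(1+T/W)^{-\gamma}$. The denominator is $1$ if $\gamma\le1$ and $(1+T/W)^{1-\gamma}$ if $\gamma>1$.

**(P2)** If a number $y$ and a bounded random variable $Y$ satisfy $u(y-B)\le E[u(Y-B)]$, then $u(y-p)\le E[u(Y-p)]$ for all $p\le B$.

Indeed, $-u''/u'$ is decreasing, so $u(\cdot-p)$ is an increasing convex function of $u(\cdot-B)$ [11, Theorem 1]. Jensen's inequality gives the claim.

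## 3 The Exact Condition for Truthful Elicitation

Our mechanism has two branches. A menu of lotteries gives the agent a reason to compute. A rarely used random price, taken from [2, 13], gives him a reason to report the exact result.

> **Mechanism 1.** Parameters: $\epsilon\in(0,1)$ and a menu of lotteries over outcomes.
>
> 1. The agent reports $b\in[v^{\min},v^{\max}]$ and picks a lottery from the menu.
> 2. With probability $1-\epsilon$, that lottery is carried out.
> 3. Otherwise, $r$ is drawn uniformly from $[v^{\min},v^{\max}]$. The outcome is $(1,r)$ if $b\ge r$, and $(0,0)$ if not.

Define

$$g(w):=\sup_{x\in\{0,1\},\;p\le B}\ \frac{u(xw-p-c)-E[u(xv-p)]}{1-\beta\,E[u(xv-p)]},\qquad \Gamma:=E[g(v)].\tag{1}$$

The function $g$ is lower semicontinuous, and the outcome $(0,0)$ shows that $g\ge u(-c)$. So $\Gamma$ is well defined, though possibly $+\infty$.

**Theorem 1.** *A truthful mechanism exists if and only if $\Gamma>0$. In that case, Mechanism 1 is truthful for a suitable finite menu of two-outcome lotteries and all small $\epsilon$.*

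**Corollary 2.** *A truthful mechanism exists exactly under the following conditions.*

*(a) For $u(z)=z$: $\;c<c_0$.*

*(b) For $u(z)=(1-e^{-\alpha z})/\alpha$ with $\alpha>0$:*

$$c<-\tfrac1\alpha\ln E\big[e^{-\alpha(v-m_\alpha)^+}\big],\qquad\text{where } m_\alpha=-\tfrac1\alpha\ln E[e^{-\alpha v}].$$

*(c) For a power-utility agent: $\;c<v^{\max}-m$.*

Part (a) is part (a) of the conjecture in [13]. The threshold in (c) is larger for every prior, since $c_0<v^{\max}-E[v]<v^{\max}-m$. Two examples show the size of the gap. In both, $c<a$ as always.

**Example 3.** Let $v$ be uniform on $[0,2M]$. A risk-neutral agent can be made truthful only if $c<M/4$. A power-utility agent can be made truthful for every $c\le M$.

**Example 4.** A painting is authentic and worth $M$ with probability $q$, and is worthless otherwise. Then $c_0=q(1-q)M$, while with power utility every $c\le(1-q)M$ is feasible. The thresholds differ by a factor of more than $1/q$.

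We begin the proof with a sufficient condition on the menu.

**Lemma 5.** *Let $L_1,\dots,L_n$ be lotteries with finite support, and let $h\ge0$. Suppose that:*

1. *$H(L_i)\le h$ for all $i$;*
2. *$\max_i I_w(L_i)\ge u(-c)$ for all $w\in[v^{\min},v^{\max}]$;*
3. *$E[\max_i I_v(L_i)]>h$.*

*Then Mechanism 1 with this menu is truthful for all small $\epsilon$.*

*Proof.* Optimal choices exist by compactness. Consider an agent who has computed $w$. His report matters only in step 3, where buying at price $r$ changes his utility by $u(w-r-c)-u(-c)$. This has the sign of $w-r$, so $b=w$ is his unique best report.

With that report, step 3 gives him at least the refusal utility $u(-c)$, and strictly more if $w>v^{\min}$. By condition 2, refusal can therefore be optimal only when $w=v^{\min}$. In that case the recorded report is correct.

As $\epsilon\to0$, the best utility from computing tends to $E[\max_i I_v(L_i)]>h$. The best utility from acting without computing, including refusal, tends to a limit of at most $h$. ∎

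*Proof of Theorem 1.* **Necessity.** Fix a truthful mechanism and an optimal strategy, with utility $U$. Then $1-\beta U>0$. Let $L_w$ be the distribution of the outcome under this strategy when $v=w$. Since the strategy computes almost surely,

$$U=E[I_v(L_v)].$$

The agent can produce $L_w$ without computing: he follows the strategy and pretends that the computation returned $w$. This deviation is not optimal, so

$$H(L_w)<U\quad\text{for every }w.\tag{2}$$

Suppose that $\Gamma\le0$. Then $g(v)$ is integrable. By (1), whenever $g(w)$ is finite, every outcome $o$ satisfies

$$I_w(o)\le g(w)+(1-\beta g(w))\,H(o).\tag{3}$$

Averaging extends (3) to lotteries. Moreover,

$$1-\beta g(w)=\inf_o\frac{1-\beta I_w(o)}{1-\beta H(o)}\ge0.\tag{4}$$

This coefficient has mean $1-\beta\Gamma\ge1$, so it is positive with positive probability. Apply (3) to $L_w$, use (2), and average over $w$. We get

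$$U<\Gamma+(1-\beta\Gamma)U.$$

Hence $\Gamma(1-\beta U)>0$, a contradiction.

**Sufficiency.** The idea is to mix each outcome with a large prize, so that an uninformed agent is indifferent among all the resulting lotteries.

Let $g_o(w)$ denote the ratio in (1) for the outcome $o$. It is continuous in $p$, so the supremum can be taken over a fixed countable set of outcomes. If $\Gamma>0$, monotone convergence yields outcomes $o_1=(0,0),o_2,\dots,o_n$ with $E[\max_i g_{o_i}(v)]>0$.

Put $H_i=H(o_i)$ and $h=\max_iH_i$, so that $0\le h<\sup u$. Take $T$ with $u(T)>h$. Let $L_i$ give $o_i$ with probability

$$\pi_i=\frac{u(T)-h}{u(T)-H_i},$$

and the prize $(0,-T)$ otherwise. Then $H(L_i)=h$ and $I_w(L_1)\ge u(-c)$. These are conditions 1 and 2 of Lemma 5. Also,

$$I_w(L_i)-h=\pi_i\big(I_w(o_i)-H_i\big)-(1-\pi_i)\big(u(T)-u(T-c)\big).$$

Let $T\to\infty$. Then $\pi_i\to(1-\beta h)/(1-\beta H_i)$, and the last term tends to zero:

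- If $\beta>0$, then $u(T)-u(T-c)\to0$.
- If $\beta=0$, then this difference is bounded by concavity, and $\pi_i\to1$.

Thus $I_w(L_i)-h\to(1-\beta h)\,g_{o_i}(w)$ uniformly in $w$. Condition 3 therefore holds for large $T$. ∎

*Proof of Corollary 2.* (a) Here $\beta=0$ and $g(w)=(w-E[v])^+-c$.

(b) Here $\beta=\alpha$, and the ratio in (4) equals $e^{-\alpha(x(w-m_\alpha)-c)}$. So $g(w)=u((w-m_\alpha)^+-c)$, and $\Gamma>0$ rearranges to the stated inequality.

(c) By (P1), the outcomes $(0,-T)$ with $T\to\infty$ show that $g\ge0$. If $w-c>m$, the outcome $(1,B)$ shows that $g(w)>0$.

If $w-c\le m$, then $I_w(1,B)\le H(1,B)$. By (P2), $I_w(1,p)\le H(1,p)$ for all $p\le B$. Clearly $I_w(0,p)\le H(0,p)$ too, so $g(w)=0$.

Hence $\Gamma>0$ exactly when $\Pr[v>m+c]>0$, that is, when $c<v^{\max}-m$. ∎

## 4 Minimizing the Principal's Loss

The prizes used to prove Theorem 1 can be enormous. We now determine how much must be spent on a power-utility agent. As in [13], the principal also values the object at $v$, and her *loss* is $E[xv-p]$.

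Fix the prior, $\gamma$, $a$ and $c<a$, and let $W\to\infty$. Then $u(z)\to z$, so the agent becomes risk-neutral for sums comparable to the object's value. The threshold $v^{\max}-m$, however, does not depend on $W$. Put

$$\rho:=\begin{cases}W^{1-\gamma}&\text{if }\gamma<1,\\ \ln W&\text{if }\gamma=1,\\ 1&\text{if }\gamma>1.\end{cases}$$

**Theorem 6.** *Let $c_0<c<v^{\max}-m$. For large $W$, with constants independent of $W$:*

*(a) Mechanism 1, with a suitable two-entry menu and $\epsilon$, is truthful, has loss $O(\rho)$, and transfers the object with probability $O(W^{-\gamma})$.*

*(b) Every truthful mechanism has loss at least $c+\Omega(\rho)$.*

*Proof.* **(a)** Put $\zeta(w)=\psi(a+w-c)-\psi(a+m)$. Since $c<v^{\max}-m$, we can fix $\kappa>0$ with $\kappa E[\zeta(v)^+]>c$. Let $q=\kappa W^{-\gamma}$.

The menu consists of the sure outcome $(0,0)$ and one lottery $L$. This lottery gives $(1,B)$ with probability $q$ and $(0,-T)$ otherwise, where

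$$(1-q)\,u(T)=\kappa\big(\psi(W)-\psi(a+m)\big).$$

The right side is nonnegative and is $O(\rho)=o(W)$. Since $u'\ge2^{-\gamma}$ on $[0,W]$, there is a solution with $0\le T=O(\rho)$.

This choice makes $H(L)=0$. By concavity,

$$I_w(L)=\kappa\zeta(w)-(1-q)\big(u(T)-u(T-c)\big)\ge\kappa\zeta(w)+u(-c).$$

An informed agent thus expects at least $\kappa E[\zeta(v)^+]+u(-c)$ from the menu. This is positive for large $W$, because $u(-c)\to-c$. Lemma 5 applies with $h=0$ and a small $\epsilon\le q$. The object is transferred with probability at most $2q$, and $xv-p$ never exceeds $\max(T,v^{\max})$.

**(b)** Let $(x,p)$ be the random outcome under an optimal strategy, and put $Z=xv-p-c$. Define $D(z)=z-u(z)$, which is nonnegative since $u'(0)=1$. The agent can refuse, so $E[u(Z)]\ge0$ and

$$\text{loss}=c+E[Z]\ge c+E[D(Z)].\tag{5}$$

Let $\theta=(c-c_0)/2$. We claim that there is a constant $C$ with the following property. For large $W$, every $w\in[v^{\min},v^{\max}]$ and every outcome satisfy

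$$I_w(x,p)-H(x,p)\le (w-E[v])^+-c+\theta+\frac C\rho\,D(z),\qquad z=xw-p-c.\tag{6}$$

Given the claim, average (6) over the play of the optimal strategy. By (2), the left side has positive mean. So $0<-\theta+(C/\rho)E[D(Z)]$, and (5) completes the proof.

To prove (6), let $t=1+z/W$, so that $t\ge(a-c)/W$. Then

$$D(z)=W\,d(t),\qquad\text{where } d(t)=t-1-\psi(t)+\psi(1).$$

By the mean value theorem,

$$I_w(x,p)-H(x,p)=E\big[(x(w-v)-c)\,(\omega/W)^{-\gamma}\big],$$

where $\omega$ lies between $Wt$ and $W+xv-p$. The latter number is at least $a$, and differs from $Wt$ by at most $J:=v^{\max}+c$. Consequently

$$|\omega/W-t|\le J/W\qquad\text{and}\qquad \omega/W\ge \frac{a}{a+J}\,t .$$

Fix $\tau\in(0,1)$ so small that, for large $W$, the inequality $|t-1|\le\tau$ implies $|(\omega/W)^{-\gamma}-1|\le\theta/J$. For such $t$, the left side of (6) is at most $x(w-E[v])-c+\theta$, and (6) follows.

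Now let $|t-1|>\tau$. The lower bound on $\omega$ gives

$$I_w(x,p)-H(x,p)+c\le C_1(1+t^{-\gamma})$$

for a constant $C_1$. The function $d(t)/(1+t^{-\gamma})$ is continuous, is positive for $t\ne1$, and tends to infinity with $t$. As $t\to0$, it is asymptotic to a positive multiple of $t^\gamma$, $t\ln(1/t)$ or $t$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$.

Its infimum over $t\ge(a-c)/W$ with $|t-1|>\tau$ is therefore $\Omega(\rho/W)$. Hence $1+t^{-\gamma}=O(D(z)/\rho)$ uniformly on this set, which proves (6). ∎

## 5 Variants and Extensions

### 5.1 Sequential effort and unknown priors

Consider a power-utility agent who can run tests one after another. Each test costs money and gives a signal about $v$. In this subsection, $[v^{\min},v^{\max}]$ is only a known range for the value.

A *state* $s$ is a history of tests and results. It determines a posterior $F_s$ and a sum $k_s$ already spent. A state is *finished* if $F_s$ is a point mass, and testing ends there. Each unfinished state offers a finite nonempty set of tests. The number of successive tests is bounded, and total spending never exceeds a known $\bar k<a$.

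A *completion* of $s$ is an adaptive rule for testing until a finished state is reached. We write $K$ for the total spending at its end. A mechanism is *truthful from $s$* if an agent starting in $s$ has an optimal strategy, and every such strategy finishes and reports $v$ almost surely.

Define the *score* $S(s)=E_{v\sim F_s}[u(v-B-k_s)]$. Say that $s$ has *margin* $\eta>0$ if some completion satisfies

$$\Pr\big[u(v-B-K)\ge S(s)+\eta\big]\ge\eta .$$

**Theorem 7.** *For a power-utility agent:*

*(a) If some mechanism is truthful from an unfinished state $s$, then $s$ has a positive margin.*

*(b) For each $\eta\in(0,1]$ there is one mechanism that is truthful from every state, whenever all unfinished states have margin $\eta$. It depends only on $u$, $B$, $v^{\min}$, $v^{\max}$, $\bar k$ and $\eta$.*

If there are finitely many unfinished states, the two parts match: truthfulness from all states is attainable exactly when each unfinished state has a positive margin.

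Part (b) also covers unknown priors in the model of Section 2. There, the initial score is at most $u(E[v]-B)$, and $u'\ge1$ on negative arguments. So one mechanism is truthful for every prior on the range and every cost $c\le\bar k$ such that

$$\Pr\big[v\ge E[v]+c+\eta\big]\ge\eta.$$

**Example 8.** Let $v$ be uniform on $[0,1]$. The agent privately knows which of $n$ equal subintervals contains $v$, and can pay $c$ to learn it exactly. For a power-utility agent, Theorem 7 covers every $c<\min(a,1/(2n))$.

For a risk-neutral agent, $c\le1/(8n^2)$ is necessary. To see this, let $V(w)$ be the supremum of $wE[x]-E[p]$ over strategies that do not compute. It is convex, with slopes in $[0,1]$, so its slope rises by at most $1/n$ inside some subinterval. On that subinterval, computing gains at most the mean of $V$ minus its value at the midpoint. This gap is at most $\frac1n\cdot\frac1{8n}$.

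*Proof of Theorem 7.* **(a)** Suppose $s$ has no positive margin. Then every completion satisfies $u(v-B-K)\le S(s)$ almost surely. By (P2) and $K\ge k_s$, almost surely all outcomes satisfy

$$u(xv-p-K)\le E_{v'\sim F_s}[u(xv'-p-k_s)].$$

Take an optimal strategy in a mechanism that is truthful from $s$. Conditional on both parties' coins, its tests form a completion. So its utility is at most the mean of the right side over its outcomes.

The agent obtains exactly this mean by running no tests and feeding the strategy fictitious results with the correct distribution. That deviation is therefore optimal too. It does not finish, a contradiction.

**(b)** We build a menu under which the agent's utility is almost a steep exponential of his score.

All scores lie in $[y_0,0]$, where $y_0=u(v^{\min}-B-\bar k)$. Choose $\lambda>0$ with $\eta e^{\lambda\eta}\ge2$, and put $\phi(y)=e^{\lambda(y-y_0)}$. Choose $\delta_0>0$ such that

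$$A(y):=\delta_0\big[\beta\phi(y)+(1-\beta y)\phi'(y)\big]\le\tfrac12\qquad\text{on }[y_0,0].$$

For $h\in[0,\sup u)$, put $\delta=\delta_0(1-\beta h)$ and $q_y=\delta\phi'(y)\le\frac12$.

We use Mechanism 1 with one lottery $L_y$ for each $y\in[y_0,0]$. It gives $(1,B)$ with probability $q_y$ and $(0,-T_y)$ otherwise, where

$$q_y\,y+(1-q_y)\,u(T_y)=h+\delta\phi(y).$$

The value that this equation prescribes for $u(T_y)$ is at least $h$, and satisfies

$$1-\beta u(T_y)=(1-\beta h)\,\frac{1-A(y)}{1-q_y}\in\big(0,\ 2\delta/\delta_0\big].\tag{7}$$

So $T_y$ exists and is continuous in $y$. It tends to infinity uniformly as $h\uparrow\sup u$.

In state $s$, the utility of $L_y$ is

$$h+\delta\big[\phi(y)+\phi'(y)(S(s)-y)\big]-(1-q_y)\big(u(T_y)-u(T_y-k_s)\big).$$

By (P1) with $k=\bar k$ and by (7), we can fix $h$ so that the subtracted term lies in $[0,\delta/4]$ for all $y$ and $s$. By convexity, the bracket has maximum $\phi(S(s))$. The utility $V(s)$ of the best lottery therefore satisfies

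$$h+\delta\phi(S(s))-\delta/4\le V(s)\le h+\delta\phi(S(s)).\tag{8}$$

In particular $V(s)>0$. Reporting $v^{\min}$ makes step 3 as good as refusal, so refusal is never optimal.

If $s$ is unfinished, some completion leads to a random finished state $s'$ with

$$E[\phi(S(s'))]\ge\eta e^{\lambda\eta}\phi(S(s))\ge\phi(S(s))+1.$$

By (8), $E[V(s')]\ge V(s)+3\delta/4$. Utilities in step 3 lie in the fixed interval $[u(-v^{\max}-\bar k),\,u(v^{\max})]$. So for a small $\epsilon$, depending only on the listed parameters, stopping in an unfinished state is strictly suboptimal.

Optimal strategies exist by backward induction, and they all finish. As in Lemma 5, the unique best report in a finished state is $v$. ∎

### 5.2 Divisible objects and non-monetary effort

If the object is divisible, Theorem 1 and its proof hold with the supremum in (1) taken over $x\in[0,1]$.

Suppose that computing also subtracts an effort cost $e\ge0$ directly from the utility, and that $u$ is unbounded above. Then the exact condition is $\Gamma>e$. For necessity, (2) and (3) give $U+e<\Gamma+U$. For sufficiency, choose outcomes with $E[\max_i g_{o_i}(v)]>e$ and use the same menu.

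### 5.3 Different values

Theorem 1 involves only the agent's value $v_a$, so it still governs the elicitation of $v_a$ when the principal's value $v_p$ differs.

Part (b) of the conjecture in [13] concerns this case with a risk-neutral agent. It proposes that the loss is at least $c+\min_GE[(v_p-v_a)G(v_a)]$, where the minimum is over cdfs $G$ with $E[\int_0^{v_a}G]=c$. This bound fails as stated.

Take $v_p=0$, $v_a$ uniform on $[0,1]$, and $c=1/32$. Since $0\le G\le1$, the constraint gives

$$c=\int_0^1(1-r)G(r)\,dr\ge\frac12\Big(\int_0^1G\Big)^2 .$$

So $E[v_aG(v_a)]\le1/4$, and the proposed bound is at least $1/32-1/4$. But the mechanism of [13] with price $1/2$ is truthful, and its loss tends to $-1/4$ as $\epsilon\to0$.

## 6 Alternative Mechanisms: When Random Prices Suffice

A *random-price mechanism* draws $r\ge0$ from any fixed distribution, and sells at price $r$ if the report is at least $r$. This class includes the main mechanism of [13]. Below, "linear or exponential" means a positive multiple of a utility in Corollary 2(a) or 2(b).

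**Theorem 9.** *(a) If $u$ is linear or exponential, then a truthful random-price mechanism exists whenever any truthful mechanism exists.*

*(b) Suppose $u$ is differentiable and is neither linear nor exponential on $(-B,\infty)$. Let $\xi\ge0$ be any bounded non-constant random variable. There is $\kappa>0$ such that, for $v=t\xi$, $c=t\kappa$ and all small $t>0$, a truthful mechanism exists but no random-price mechanism is truthful.*

*Proof.* **(a)** With probability $1-\epsilon$, use the price $E[v]$ in the linear case and $m_\alpha$ in the exponential case. Otherwise use a uniform price. As in Lemma 5, an informed agent reports $v$. As $\epsilon\to0$, the utility of not computing tends to $0$. By the formulas for $g$ in the proof of Corollary 2, the utility of computing tends to $\Gamma>0$.

**(b)** Let $\ell=u'/(1-\beta u)$, which is positive. If $\ell$ were constant on $(-B,\infty)$, solving this differential equation would make $u$ linear or exponential there. So there are $z_1,z_2>-B$ with $\ell_1:=\ell(z_1)>\ell_2:=\ell(z_2)$.

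Put $\mu=E[\xi]$, $\kappa_0=E[(\xi-\mu)^+]$ and $X=(\xi-\mu)^+-\kappa$. At the outcome $(x,-z_i)$ and the value $w=t\xi$, the ratio in (1) equals

$$t\,\ell_i\big(x(\xi-\mu)-\kappa\big)+o(t),$$

uniformly in $\xi$. Maximizing over these four outcomes gives

$$\liminf_{t\to0}\ \Gamma/t\ \ge\ \ell_2E[X]+(\ell_1-\ell_2)E[X^+].$$

At $\kappa=\kappa_0$, the variable $X$ is non-constant with mean zero, so the right side is positive. By continuity it is positive for some $\kappa>\kappa_0$, which we now fix. Theorem 1 then gives a truthful mechanism for small $t$.

Next fix a price $r=tr'$. An agent who computes gets at most

$$t\,u'(0)\big(E[(\xi-r')^+]-\kappa\big)+o(t).$$

An agent who reports $E[v]$ without computing gets $t\,u'(0)(\mu-r')^++o(t)$. Both error terms are uniform in $r'$.

Since $(\xi-r')^+\le(\xi-\mu)^++(\mu-r')^+$, the advantage of computing is at most $t\,u'(0)(\kappa_0-\kappa)+o(t)$. For small $t$ this is negative at every price, and hence under every price distribution. ∎

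## 7 Related Work

The closest work is [13], from which we take the problem and the use of a sale to reward computation. Its random price is the device of Becker, DeGroot and Marschak [2]. It also observes that a risk-averse agent who already knows $v$ bids truthfully, and leaves his decision to compute open.

A related literature assumes that the truth is eventually verified. Li, Hartline, Shan and Wu [6] show that a V-shaped scoring rule maximizes a risk-neutral agent's incentive to learn a one-dimensional mean, and they study prior-independent rules. Corollary 2(a) can also be derived by their convexity argument. Liu and Saona [7] obtain optimal bounded scoring rules for exponential utility. Their menus bound the uninformed agent's utility, as ours do, and their binary solution parallels Corollary 2(b). Whitmeyer and Zhang [14] allow general concave utility, with a contractible state and an additively separable cost. These models do not have the effect behind Corollary 2(c), where wealth changes the weight of a monetary cost. In decision analysis, Delquié [3] relates a high value of information to initial indifference, which is the feature of the prices in Theorem 9(a).

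The general idea that lotteries relax incentive constraints is old. It appears in agency theory with Gjesdal [5] and Arnott and Stiglitz [1], and Gauthier and Laroque [4] characterize local gains from randomization. Matthews [9] and Maskin and Riley [8] use risk to screen risk-averse buyers. Rare, severe outcomes go back to Mirrlees [10]. The menu of tangent lines in Theorem 7 follows Savage [12]. Our contribution is the exact feasibility condition when nothing is verified, together with its consequences for power utilities.

## 8 Discussion and Future Work

The threshold of [13] is the limit of all mechanisms for a risk-neutral agent. An agent whose attitude to risk changes with his wealth can be induced to bear much larger costs. This gain relies on assumptions that suggest three further questions.

**Unknown utility.** Our lotteries are calibrated to $u$. We do not know the threshold when $\gamma$ is known only to lie in an interval.

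**Milder lotteries.** The budget $B$ limits what the agent can lose, but Theorems 1 and 7 place no cap on prizes. It would be useful to have an equally explicit condition under such a cap.

**Exact loss.** Theorem 6 determines the order of the least loss for power utilities. Its leading constant, and the least loss under sequential effort, remain open.

## References

[1] R. Arnott and J. Stiglitz. Randomization with asymmetric information. *RAND Journal of Economics*, 1988.

[2] G. Becker, M. DeGroot and J. Marschak. Measuring utility by a single-response sequential method. *Behavioral Science*, 1964.

[3] P. Delquié. The value of information and intensity of preference. *Decision Analysis*, 2008.

[4] S. Gauthier and G. Laroque. On the value of randomization. *Journal of Economic Theory*, 2014.

[5] F. Gjesdal. Information and incentives: the agency information problem. *Review of Economic Studies*, 1982.

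[6] Y. Li, J. Hartline, L. Shan and Y. Wu. Optimization of scoring rules. *EC*, 2022. arXiv:2007.02905.

[7] Y. Liu and R. Saona. Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563, 2026.

[8] E. Maskin and J. Riley. Optimal auctions with risk averse buyers. *Econometrica*, 1984.

[9] S. Matthews. Selling to risk averse buyers with unobservable tastes. *Journal of Economic Theory*, 1983.

[10] J. Mirrlees. The theory of moral hazard and unobservable behaviour: Part I. *Review of Economic Studies*, 1999.

[11] J. Pratt. Risk aversion in the small and in the large. *Econometrica*, 1964.

[12] L. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 1971.

[13] E. Segal-Halevi, S. Alkoby, T. Sharbaf and D. Sarne. Obtaining costly unverifiable valuations from a single agent. *AAMAS*, 2019. Full version: arXiv:1804.08314.

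[14] M. Whitmeyer and K. Zhang. Buying opinions. arXiv:2202.05249, 2023.
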